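\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Online Set Cover under Probabilistic Constraints:\\ One Algorithm for Every Risk Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
This paper studies set cover with independent random requests, whose distributions are given explicitly and need not be identical. Let $m$ be the number of sets, and let $n$ bound both the number of elements and the number of requests. We give a deterministic polynomial-time \emph{online} algorithm whose cost exceeds $\alpha\tau$ with no greater probability than the offline optimum exceeds $\tau$, for all $\tau$ at once. Here $\alpha=O\big(\ln(mn)/\ln(2+\frac{\ln m}{\ln n})\big)=O(\log mn)$. One algorithm is therefore competitive in value-at-risk at every risk level, and no probabilistic constraint is relaxed. For $n\le m\le \exp(n^{1/5})$, no online algorithm improves $\alpha$ by more than a constant factor. We also compute the value-at-risk of the optimum, at any given risk level, within a factor $\ln n+O(\ln(mn)/\ln\ln(mn))$. For polynomially many sets this is $(1+o(1))\ln n$, which is best possible unless P${}={}$NP.
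}
\end{abstract}

\section{Introduction}

Guarantees for covering problems with random demand are usually stated for the expected cost. A planner who has to stay within a budget $B$ needs a statement about the distribution of the cost $Z$, namely a \emph{probabilistic constraint}
$$P(Z>B)\le\rho .$$
The least $B\ge0$ that satisfies it is the \emph{value-at-risk} $\VaR_\rho(Z)$. Agrawal, Saberi and Ye \cite{ASY} looked for approximation algorithms that leave the risk level $\rho$ untouched. They found one for set cover when the cover is chosen before the demand is seen. When the cover is chosen afterwards, which they call the adaptive setting, they obtained only a negative result: the probability that the optimum exceeds a given budget is hard to approximate.

We show that the adaptive optimum can nevertheless be matched at every risk level, up to a logarithmic factor in the budget. The algorithm that does so is not told $\rho$, and it must cover each request before it sees the next. The definitions follow.

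\paragraph{Input model}
We are given a universe $U$ and a family $\cS$ of $m$ distinct sets that cover it, with positive integer costs $c_S$. There are $k$ independent requests $\xi_1,\dots,\xi_k\in U\cup\{\bot\}$, where $\bot$ needs no covering. The distribution of each request is listed in the input, with rational probabilities. All numbers are written in binary. We put $n=\max\{|U|,k\}$ and assume $m,n\ge3$. The random variable $\OPT$ is the least cost of a subfamily that covers all the requests. The model of \cite{ASY} is the case where $\xi_i$ is either the $i$th element or $\bot$.

\paragraph{Online stochastic set cover}
The requests are revealed one at a time. Each must be covered at once, and purchases are final. An algorithm with total cost $\ALG$ has \emph{dominance ratio} $\alpha$ if
\begin{equation}\label{eq:dom}
P(\ALG>\alpha\tau)\le P(\OPT>\tau)\qquad\text{for every }\tau\ge0 .
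\end{equation}
Equivalently, $\VaR_\rho(\ALG)\le\alpha\,\VaR_\rho(\OPT)$ for every $\rho\in[0,1]$.

\paragraph{Adaptive stochastic set cover}
A rational $\rho\in[0,1]$ is part of the input. The task is to compute a budget $B$, as small as possible, such that $P(\OPT>B)\le\rho$.

\subsection{Summary of our results}

Let
$$\Lambda=\frac{\ln(mn)}{\ln\left(2+\frac{\ln m}{\ln n}\right)} .$$
Our main result is an online algorithm, together with a matching lower bound.

\begin{theorem}\label{thm:online}
There is a deterministic polynomial-time online algorithm with dominance ratio $O(\Lambda)$. The guarantee holds even if the order of arrival is chosen by an adversary who knows all the requests.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $n\le m\le\exp(n^{1/5})$. There is an instance with $n$ elements, at most $m$ sets, unit costs and at most $n$ i.i.d.\ uniform requests, on which every online algorithm has dominance ratio $\Omega(\Lambda)$. This includes randomized algorithms with unlimited running time.
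\end{theorem}

For the adaptive problem we also obtain the right leading constant.

\begin{theorem}\label{thm:offline}
A deterministic polynomial-time algorithm computes a number $B$ with
$$P(\OPT>B)\le\rho\qquad\text{and}\qquad B\le\Big(\ln n+O\Big(\frac{\ln(mn)}{\ln\ln(mn)}\Big)\Big)\VaR_\rho(\OPT).$$
For $m=n^{O(1)}$ the factor is $(1+o(1))\ln n$. Unless P${}={}$NP, no polynomial-time algorithm achieves $(1-\epsilon)\ln n$ on instances with polynomially many sets, for any fixed $\epsilon>0$.
\end{theorem}

This is consistent with the hardness result of \cite{ASY}. We never estimate $P(\OPT\le t)$. We compute a number that lies between $P(\OPT\le t)$ and $P(\OPT\le\alpha t)$.

The difficulty in (\ref{eq:dom}) is that either $P(\OPT\le\tau)$ or its complement may be exponentially small, and not even a constant factor may be lost in it. We compare $\OPT$ with a sum of independent random variables, the cost of serving separately each request that a fixed family of sets misses. The main step is Lemma \ref{lem:key}. It bounds the lower tail of $\OPT$ by the Laplace transform of this sum, corrected by the effect that single sets have on that transform. A greedy algorithm can then close the gap. The upper tail is handled by a convex program.

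\subsection{Related Work}

For adversarial requests, online set cover has an $O(\log m\log n)$-competitive algorithm \cite{AAABN}. This is optimal up to doubly logarithmic factors, even with randomization and unlimited time \cite{Levin}. Closest to our work are the results for random requests. Grandoni et al.\ \cite{GGL} prove $\E[\ALG]\le O(\log mn)\,\E[\OPT]$ for i.i.d.\ requests and for independently appearing elements. An expression like $\Lambda$ already occurs in their bounds for unit costs. Gupta, Kehne and Levin \cite{GKL} obtain the factor $O(\log mk)$ for non-identical distributions. They need only one sample from each distribution, whereas we need the distributions themselves.

Both results concern the expectation, so at risk level $\rho$ Markov's inequality loses a further factor $1/\rho$. Both algorithms also assign each element to a set in advance, and Section \ref{sec:ext} shows that such assignments can have dominance ratio no better than $\Omega(\sqrt n)$. Stochastic dominance as a measure for online algorithms is studied in \cite{ARS}, mainly for the $k$-server problem. We know of no earlier bound of this kind for set cover.

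On the offline side, Swamy \cite{Swamy} treats risk-averse two-stage covering with black-box distributions. The risk level grows to $(1+\epsilon)\rho$ and the running time is polynomial in $1/(\epsilon\rho)$, which he shows to be unavoidable in that model. The max-min problem of Feige et al.\ \cite{FJMM} is a special case of the adaptive problem (Section \ref{sec:hard}). Gupta, Nagarajan and Ravi \cite{GNR} approximate it within $O(\log m+\log n)$, and El Housni and Goyal \cite{EG} obtain $O(\log m/\log\log m)$ for its fractional two-stage version.

Several of our tools come from these and other papers. Buying some sets in advance and serving the remaining requests by their cheapest sets is the scheme of \cite{GGL,GNR}. Sampling from a dual solution to exhibit an expensive instance is the idea of \cite{GNR}, refined in \cite{EG}; in Lemma \ref{lem:upper} we combine it with a change of measure. Logarithmic moment generating functions serve as effective sizes in \cite{KRT}, and the greedy method on a truncated potential goes back to Wolsey \cite{Wolsey}.

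\section{Stochastic set cover problem under a fixed budget}\label{sec:budget}

For $v\in U$, let $\kappa(v)$ be the cost of the cheapest set containing $v$, and let $\kappa(\bot)=0$. For $A\subseteq U$, define the \emph{backup cost}
$$Y_A=\sum_{i:\ \xi_i\notin A}\kappa(\xi_i).$$
For a family $F\subseteq\cS$ we write $Y_F$ for the backup cost of its union, and $F+S$ for $F\cup\{S\}$. Clearly $\OPT\le c(F)+Y_F$. Throughout, $\ell=\lceil\ln(8mn)\rceil$. Since $m\le2^n$, we have $\ell=O(n)$.

\paragraph{Normalization}
Fix an integer budget $t\ge1$, and let $G_t$ be the event that $\kappa(\xi_i)\le t$ for all $i$. Its probability is an explicit product, and $\OPT\le t$ implies $G_t$. If $P(G_t)=0$ there will be nothing to do. Otherwise we condition on $G_t$. The requests remain independent, with explicit rational distributions. We delete the sets of cost more than $t$ and the elements with $\kappa(v)>t$, divide all costs by $t$, and keep $m,n,\ell$ as before.

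For the rest of this section, then, $0<c_S\le1$ for all $S$, and the quantity to be matched is
$$\pi=P(\OPT\le1).$$
We guess $\pi$ or $1-\pi$ up to a factor $2$, and give an algorithm for each case.

\subsection{Algorithm for small success probability}

For $s\ge0$ and a family $F$, define
$$\Psi_s(F)=-\ln\E\,e^{-sY_F},\qquad g_s(S)=\Psi_s(F)-\Psi_s(F+S)\ge0,\qquad g_s(C)=\sum_{S\in C}g_s(S).$$
The gains $g_s$ depend on $F$, which will be clear from the context. Let $Q_s$ be the distribution with density $\exp(\Psi_s(F)-sY_F)$ with respect to $P$. The requests are independent under $Q_s$ as well.

The next lemma says that when $\Psi_s(F)$ is large, the requests are unlikely to have a cheap cover made of sets with small gain.

\begin{lemma}\label{lem:key}
Let $F\subseteq\cS$, $K>1$, $s>0$ and $u\in\mathbb{R}$. The probability that the requests have a cover $C$ with $c(C)\le1$ and $Kg_s(C)\le u$ is at most
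$$\exp\Big(1+u+\frac{s\ell}{\ln K}-\Psi_s(F)\Big).$$
\end{lemma}

\begin{proof}
Write $\theta=\ln K$ and $Q=Q_s$. Let $X_{iS}=\kappa(\xi_i)$ if $\xi_i$ lies in $S$ and is not covered by $F$, and $X_{iS}=0$ otherwise. Then $0\le X_{iS}\le c_S$ and $\sum_iX_{iS}=Y_F-Y_{F+S}$. Hence
$$\prod_i\E_Q\,e^{sX_{iS}}=e^{\Psi_s(F)}\,\E\,e^{-sY_{F+S}}=e^{g_s(S)} .$$
Give each set a rate and a capacity,
$$r_S=\max\Big\{s,\frac{\theta}{c_S}\Big\},\qquad b_S=\frac{Kg_s(S)}{s}+\frac{c_S\ell}{\theta}.$$
We claim that $\prod_i\E_Q\,e^{r_SX_{iS}}\le\exp(Kr_Sg_s(S)/s)$. This is clear if $r_S=s$. Otherwise $r_SX_{iS}\le\theta$, and so
$$e^{r_SX_{iS}}-1\le Kr_SX_{iS}\le\frac{Kr_S}{s}\big(e^{sX_{iS}}-1\big).$$
Take expectations and apply $1+\lambda w\le(1+w)^\lambda$, valid for $w\ge0$ and $\lambda=Kr_S/s\ge1$. This proves the claim. As $r_Sc_S\ge\theta$, it follows that
\begin{equation}\label{eq:oneset}
e^{-r_Sb_S}\prod_i\E_Q\,e^{r_SX_{iS}}\le e^{-\ell}.
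\end{equation}

Now consider the random variable
$$W=\sum_{D\subseteq\cS}\ \prod_{S\in D}e^{-r_Sb_S}\ \prod_i\max_{S\in D}e^{r_SX_{iS}},$$
in which the term for $D=\emptyset$ is $1$. For each $i$ and $D$,
$$\E_Q\max_{S\in D}e^{r_SX_{iS}}\le1+\sum_{S\in D}\big(\E_Q\,e^{r_SX_{iS}}-1\big)\le\prod_{S\in D}\E_Q\,e^{r_SX_{iS}} .$$
By independence and (\ref{eq:oneset}), $\E_QW\le(1+e^{-\ell})^m\le e$.

Suppose that the requests have a cover $C$ as in the statement. Assign each request that $F$ misses, other than $\bot$, to one set of $C$ containing it. Let $T_S$ be the total $\kappa$-value assigned to $S$, so that $Y_F=\sum_{S\in C}T_S$. With $D=\{S\in C:T_S>b_S\}$ we get
$$sY_F-s\sum_{S\in C}b_S\ \le\ \sum_{S\in D}r_S(T_S-b_S)\ \le\ \ln W .$$
Also $s\sum_{S\in C}b_S\le u+s\ell/\theta$. So on this event $dP/dQ=e^{sY_F-\Psi_s(F)}\le We^{u+s\ell/\theta-\Psi_s(F)}$. Integrating with respect to $Q$ finishes the proof.
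\end{proof}

\paragraph{Greedy algorithm}
Fix an integer $j\ge1$, which stands for the guess $\pi\ge2^{-j}$. Put $L=j\ln2$, and let $\Sigma$ be the set of powers of two in $[1,2(j+1)]$. Call $F$ \emph{$\Delta$-good} if
$$\Psi_s(F)\le L+1+s\Delta\qquad\text{for all }s\in\Sigma .$$
Since $Y_F\le n$, we have $\Psi_s(F)\le sn$. In particular the empty family is $n$-good. For a parameter $K>1$, define
$$H_s(F)=\Big(\frac{\Psi_s(F)-L-1}{s}-\frac{\ell}{\ln K}-1\Big)^+,\qquad H(F)=\sum_{s\in\Sigma}H_s(F).$$
While $H(F)>3$, the algorithm adds to $F$ a set $S$ with
\begin{equation}\label{eq:step}
H(F)-H(F+S)\ge\frac{c_S\,(H(F)-1)}{K}.
\end{equation}
If it finds no such set, it gives up.

\begin{lemma}\label{lem:greedy}
Start from a $\Delta$-good family, where $\Delta\ge1$. If $\pi\ge2^{-j}$, the algorithm does not give up. Whenever it does not give up, it adds sets of total cost at most $K\ln(2\ell\Delta)+1$ and ends with an $(\ell/\ln K+4)$-good family.
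\end{lemma}

\begin{proof}
Suppose that $\pi\ge e^{-L}$, and consider the current $F$. For each $s\in\Sigma$ apply Lemma \ref{lem:key} with
$$u_s=\Psi_s(F)-L-1-s\Big(\frac{\ell}{\ln K}+1\Big).$$
The resulting event has probability at most $e^{-L-s}$, and $\sum_{s\ge1}e^{-L-s}<\pi$. So some outcome with $\OPT\le1$ lies in none of these events. Its optimal cover $C$ has $c(C)\le1$ and satisfies $g_s(C)/s\ge H_s(F)/K$ for all $s\in\Sigma$ simultaneously.

Adding $S$ lowers $H_s$ by $\min\{H_s(F),g_s(S)/s\}$. Summed over $S\in C$, this is at least $\min\{H_s(F),g_s(C)/s\}\ge H_s(F)/K$. Summing over $s$ and using $c(C)\le1$, we find a set $S\in C$ with
\begin{equation}\label{eq:strong}
H(F)-H(F+S)\ge c_SH(F)/K .
\end{equation}
Thus the algorithm does not give up.

For the cost, note that $H_s$ vanishes when $s\le(L+1)/n$. The number of other $s\in\Sigma$ is at most $\log_2(6n)\le2\ell$. Hence $H\le2\ell\Delta$ at the start. By (\ref{eq:step}), adding $S$ multiplies $H-1$ by at most $e^{-c_S/K}$. Before the last step $H-1\ge1$, so the earlier steps cost at most $K\ln(2\ell\Delta)$. The last step costs at most $1$. At the end every $H_s$ is at most $3$.
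\end{proof}

\paragraph{From the transform to the probability}
A good family succeeds with twice the guessed probability, unless that is close to $1$.

\begin{lemma}\label{lem:convert}
If $F$ is $\beta$-good and $\beta\ge8$, then $P(Y_F\le88\beta)\ge\min\{7/8,\,2^{1-j}\}$.
\end{lemma}

\begin{proof}
Write $\Psi_s=\Psi_s(F)$ and $M(s)=d\Psi_s/ds=\E_{Q_s}Y_F$. Under $Q_s$, the variable $Y_F$ is a sum of independent terms in $[0,1]$. Hence
$$0\le-M'(s)=\mathrm{Var}_{Q_s}(Y_F)\le M(s).$$
Every real $s\in[1,j+1]$ has some $s'\in\Sigma$ with $s\le s'\le2s$, so $\Psi_s\le\Psi_{s'}\le L+1+2\beta s$. Since $M$ is nonincreasing and $\Psi_0=0$, we get $M(j+1)\le\Psi_{j+1}/(j+1)<4\beta$.

If $M(1)\le4\beta$, then $\E Y_F=M(0)\le eM(1)\le11\beta$, and Markov's inequality gives the bound $7/8$. Otherwise $M(s)=4\beta$ for some $s\in[1,j+1]$. By Chebyshev's inequality, $Q_s(3\beta\le Y_F\le5\beta)\ge1-4/\beta\ge1/2$. Therefore
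$$P(Y_F\le5\beta)\ge\tfrac12e^{3\beta s-\Psi_s}\ge\tfrac12e^{\beta-1}e^{-L}\ge2^{1-j}.\qedhere$$
\end{proof}

\paragraph{Running time complexity}
There are at most $m$ steps. By independence, $\Psi_s(F)$ is a sum of $k$ logarithms of explicit exponential sums. So $H$ can be evaluated to within $\min_Sc_S/(10K)$ in time polynomial in $j$ and the input size. This precision suffices. It lets us accept every set satisfying (\ref{eq:strong}) and only sets satisfying (\ref{eq:step}). It also lets us stop only when $H\le3$ and continue only when $H\ge2$, which is all that the proof uses.

\subsection{Algorithm for small failure probability}

Now fix an integer $j\ge3$, which stands for the guess $1-\pi\le2^{-j}$. The parameters are a rational $K>1$ and a positive integer $N$ such that
\begin{equation}\label{eq:N}
N-3\sqrt N>\frac{N}{\sqrt K}+\frac{2\ell}{\ln K}.
\end{equation}
We will use two choices:
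\begin{equation}\label{eq:choices}
K\ge4,\quad N=144+\Big\lceil\frac{8\ell}{\ln K}\Big\rceil;\qquad\qquad K=1+\frac1\ell,\quad N=200\ell^3 .
\end{equation}
The first satisfies (\ref{eq:N}) because $3\sqrt N\le N/4$. The second does because $1-K^{-1/2}\ge1/(4\ell)$ and $\ln K\ge1/(2\ell)$.

\paragraph{Convex program}
Put $s=j/(4N)$. For $z\in[0,1]^U$ let $Y(z)=\sum_{i:\,\xi_i\ne\bot}\kappa(\xi_i)z_{\xi_i}$. Consider
\begin{equation}\label{eq:cp}
\begin{array}{rll}
\min & \Phi(z)=\frac1s\ln\E\,e^{sY(z)} & \\[3pt]
\text{s.t.} & z_v+\sum_{S\ni v}x_S\ge1 & \forall v\in U,\\[3pt]
& \sum_Sc_Sx_S\le K,\quad x\ge0,\quad z\in[0,1]^U. &
\end{array}
\end{equation}
If its value is large, then its dual solution shows how to make $\OPT>1$ likely by a small change in the distribution.

\begin{lemma}\label{lem:upper}
If $P(\OPT>1)\le2^{-j}$, then the value of (\ref{eq:cp}) is at most $N$.
\end{lemma}

\begin{proof}
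Let $(x,z)$ be optimal, and suppose that $\Phi(z)>N$. Let $Q$ be the product distribution with density $\exp(sY(z)-s\Phi(z))$. The gradient of $\Phi$ at $z$ has entries $w_v=\kappa(v)\sum_iQ(\xi_i=v)$. Put $V=w\cdot z=\E_QY(z)$. The relative entropy of $Q$ is
$$\KL(Q\|P)=s\,(V-\Phi(z)).$$
Hence $V\ge\Phi(z)>N$ and $\KL(Q\|P)\le sV$.

By first-order optimality, $V$ is also the minimum of the linear function with coefficients $w$ over the feasible region. The upper bounds on $z$ do not affect that minimum. So linear programming duality gives $y\in\mathbb{R}^U$ and $\gamma\ge0$ with
$$0\le y\le w,\qquad y(S)\le\gamma c_S\quad\forall S,\qquad y(U)-K\gamma=V.$$
Put $\lambda=N/y(U)$. Then $0<\lambda<1$, $\lambda V\le N$ and $\lambda\gamma\le N/K$.

Draw each request independently, from its law under $Q$ with probability $\lambda$ and from its law under $P$ otherwise. Call the resulting distribution $Q'$. Relative entropy is convex and adds over independent coordinates, so
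\begin{equation}\label{eq:kl}
\KL(Q'\|P)\le\lambda\,\KL(Q\|P)\le sN=j/4 .
\end{equation}
If a request was drawn from $Q$ and equals $v\in U$, \emph{mark} it independently with probability $y_v/w_v$. Let $R$ be the total $\kappa$-value of the marked requests, and let $R_S$ be that of the marked requests in $S$.

The variable $R$ is a sum of independent terms in $[0,1]$, with mean $\lambda y(U)=N$. By Chebyshev's inequality, $R\ge N-3\sqrt N$ with probability at least $8/9$. The variable $R_S$ is a sum of independent terms in $[0,c_S]$, with mean $\lambda y(S)\le c_SN/K$. Put $\theta=\frac12\ln K$. Since $e^h-1\le\sqrt K\,h$ for $0\le h\le\theta$, the mean of $e^{\theta R_S/c_S}$ is at most $\exp(\theta N/\sqrt K)$. So, except with probability $e^{-\ell}\le1/(8m)$,
$$R_S\le c_S\Big(\frac N{\sqrt K}+\frac{2\ell}{\ln K}\Big).$$

With probability at least $1-\frac19-\frac18>\frac34$, all these bounds hold. A cover $C$ of cost at most $1$ would then give $R\le\sum_{S\in C}R_S<N-3\sqrt N$ by (\ref{eq:N}), which is impossible. Thus $Q'(\OPT>1)\ge3/4$. Applying the data processing inequality to this event, and using $j\ge3$,
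$$\KL(Q'\|P)\ge\tfrac34\,j\ln2-\ln2\ge\tfrac5{12}\,j\ln2>j/4 .$$
This contradicts (\ref{eq:kl}).
\end{proof}

\paragraph{Rounding}
We solve (\ref{eq:cp}) up to additive error $1$, and give up unless this certifies a feasible point with $\Phi(z)\le2N$. Given a parameter $\delta\in(0,1)$, we return $A=\{v:z_v\le\delta\}$.

\begin{lemma}\label{lem:round}
If $\pi\ge1-2^{-j}$, the algorithm does not give up. Whenever it returns $A$, this set has a fractional cover of cost at most $K/(1-\delta)$, and
$$P(Y_A>10N/\delta)\le2^{-j-2}.$$
\end{lemma}

\begin{proof}
The first statement follows from Lemma \ref{lem:upper}. The vector $x/(1-\delta)$ is a fractional cover of $A$. Finally $Y_A\le Y(z)/\delta$, and
$P(Y(z)>10N)\le e^{s\Phi(z)-10sN}\le e^{-8sN}=e^{-2j}\le2^{-j-2}$.
\end{proof}

We will cover $A$ by the usual greedy algorithm, whose cost is at most $1+\ln n$ times that of any fractional cover \cite{Chvatal}.

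\paragraph{Running time complexity}
The function $\Phi$ is convex, and its partial derivatives lie in $[0,n]$. Like $\Psi_s$, it can be evaluated to polynomially many bits. The feasible region is an explicit polytope. So the ellipsoid method \cite{GLS} takes time polynomial in $j$ and the input size.

\subsection{Meeting the probability exactly}

Both algorithms gain a factor $2$ over their guess, and this pays for the error in guessing. Choose an integer $b\ge3$, polynomially bounded in the input size, such that every event has probability $0$ or at least $2^{-b}$.

\begin{lemma}\label{lem:guess}
Suppose that we have the following routines. Each one either gives up or returns a solution, which comes with a success event.
\begin{itemize}
\item $\mathsf{Low}_j$, for $1\le j\le b$, does not give up if $\pi\ge2^{-j}$. Any solution it returns succeeds with probability at least $\min\{7/8,2^{1-j}\}$.
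\item $\mathsf{High}_j$, for $3\le j\le b$, does not give up if $\pi\ge1-2^{-j}$. Any solution it returns succeeds with probability at least $1-2^{-j-1}$.
\end{itemize}
By running all of them, we obtain a rational $\hat\pi\ge\pi$ and, unless $\hat\pi=0$, a solution that succeeds with probability at least $\hat\pi$.
\end{lemma}

\begin{proof}
By the choice of $b$, a solution from $\mathsf{High}_b$ succeeds with probability $1$, and we take this as its guarantee. Let $\hat\pi$ be the largest guarantee among the solutions returned, or $0$ if there are none.

If $0<\pi\le7/8$, use $\mathsf{Low}_j$ with $2^{-j}\le\pi<2^{1-j}$. If $7/8<\pi<1$, use $\mathsf{High}_j$ with $2^{-j-1}<1-\pi\le2^{-j}$. If $\pi=1$, use $\mathsf{High}_b$. In each case the index is in range, the routine does not give up, and its guarantee is at least $\pi$.
\end{proof}

\section{Online stochastic set cover problem}

We return to the original costs and distribution. The online algorithm prepares one family of sets for each budget. It moves to the next budget when its backup purchases have become too expensive.

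\subsection{Algorithm for all risk levels}

\begin{lemma}\label{lem:plan}
There is a computable $\alpha_0=O(\Lambda)$, $\alpha_0\ge1$, with the following property. For every integer $t\ge1$ we can find in polynomial time a family $F_t$ with
$$c(F_t)\le\alpha_0t\qquad\text{and}\qquad P(Y_{F_t}\le\alpha_0t)\ge P(\OPT\le t).$$
\end{lemma}

\begin{proof}
Normalize as in Section \ref{sec:budget}. Let $a=\ln m/\ln n$, and take an integer $K\ge4$ with $K=\Theta(\sqrt{2+a})$.

For $\mathsf{Low}_j$, run the greedy algorithm from the empty family. By Lemmas \ref{lem:greedy} and \ref{lem:convert}, its output $F$ costs at most $K\ln(2\ell n)+1$ and satisfies $Y_F\le88(\ell/\ln K+8)$ with the required probability.

For $\mathsf{High}_j$, apply Lemma \ref{lem:round} with the first choice in (\ref{eq:choices}) and $\delta=1/2$, and cover $A$ greedily. The resulting $F$ costs at most $2K(1+\ln n)$ and satisfies $Y_F\le20N$ with the required probability.

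All four bounds are $O(K\ln n+\ell/\ln K)$. This is $O(\Lambda)$, because $\ell=\Theta((1+a)\ln n)$ and $\sqrt{2+a}=O((1+a)/\ln(2+a))$. Let $\alpha_0$ be an integer of this order that exceeds all four. Lemma \ref{lem:guess} gives a family $F_t$ such that, in the original instance,
$$P(Y_{F_t}\le\alpha_0t)\ge P(G_t)\,\hat\pi\ge P(G_t)\,\pi=P(\OPT\le t).$$
If $P(G_t)=0$ or $\hat\pi=0$, take $F_t=\emptyset$.
\end{proof}

For $t\ge c(\cS)$ we simply take $F_t=\cS$.

\paragraph{Doubling algorithm}
The algorithm works in phases $t=1,2,4,\dots$. Phase $1$ begins at the first request other than $\bot$. At the start of phase $t$, it buys $F_t$ and sets a counter to $0$. A request $v\in U$ is handled as follows.
\begin{itemize}
\item If $F_t$ covers $v$, nothing is done.
\item Otherwise, if the counter is at most $\alpha_0t-\kappa(v)$, the algorithm buys the cheapest set containing $v$ and adds $\kappa(v)$ to the counter.
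\item Otherwise it begins phase $2t$ and handles $v$ again.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:online}]
Phase $t$ costs at most $2\alpha_0t$. The algorithm leaves it only if the requests missed by $F_t$ have total $\kappa$-value more than $\alpha_0t$. So $Y_{F_t}\le\alpha_0t$ implies $\ALG\le4\alpha_0t$, whatever the order of arrival.

Given $\tau\ge1$, let $t$ be the power of two with $\tau\le t<2\tau$. Then
$$P(\ALG\le8\alpha_0\tau)\ge P(Y_{F_t}\le\alpha_0t)\ge P(\OPT\le t)\ge P(\OPT\le\tau).$$
For $\tau<1$, the event $\OPT\le\tau$ means that every request is $\bot$, and then $\ALG=0$. Hence the dominance ratio is at most $8\alpha_0$. There are at most $2+\log_2c(\cS)$ phases, so the running time is polynomial.
\end{proof}

\subsection{Matching lower bound}

A random set system can have every short request sequence inside one set, and still have no small cover. On such a system an online algorithm fails at the smallest risk levels.

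\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let
$$a=\frac{\ln m}{\ln n}\ge1,\qquad q=\frac1{2a},\qquad k=\Big\lfloor\frac{\ln m}{2\ln(2a)}\Big\rfloor .$$
Then $k=\Omega(\Lambda)$ and $k\le\ln m\le n^{1/5}$. Also $q^k\ge m^{-1/2}$. Since $q\le1/2$ and $qk\le\ln n/(4\ln2)$, we have $(1-q)^k\ge4^{-qk}\ge n^{-1/2}$.

Put each of $n$ elements into each of $m$ sets independently with probability $q$. The probability that some $k$-tuple of elements lies in no set is at most
$$n^k(1-q^k)^m\le\exp(\ln^2m-\sqrt m).$$
The probability that some $k$ sets cover the universe is at most
$$m^k\big(1-(1-q)^k\big)^n\le\exp(n^{2/5}-\sqrt n).$$
Both tend to $0$, so we can fix a system in which neither happens. Give every set cost $1$, and let there be $k$ i.i.d.\ uniform requests. Then $\OPT=1$ always.

While an online algorithm owns at most $k$ sets, the next request is uncovered with probability at least $1/n$, and then it must buy another set. Hence $P(\ALG\ge k)\ge n^{-k}>0=P(\OPT>1)$. Taking $\tau=1$ in (\ref{eq:dom}) gives $\alpha\ge k$.
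\end{proof}

\subsection{Extensions}\label{sec:ext}

\paragraph{Other measures of risk}
Inequality (\ref{eq:dom}) says that $\alpha\,\OPT$ stochastically dominates $\ALG$. So the same algorithm satisfies $\E f(\ALG)\le\E f(\alpha\,\OPT)$ for every nondecreasing $f$. In particular, it is $O(\Lambda)$-competitive in expectation, in every $L_p$ norm and in conditional value-at-risk at every level.

For $k$ i.i.d.\ uniform requests, sort the sequences in $U^k$ once by $\ALG$ and once by $\OPT$. This gives a bijection $\phi$ of $U^k$ with $\ALG(\sigma)\le\alpha\,\OPT(\phi(\sigma))$ for all $\sigma$. Thus, for sequences of known length, our theorems also bound the bijective ratio of \cite{ARS}.

\paragraph{Fixed assignments do not suffice}
Suppose that each element must be assigned to a set in advance, and that this set is bought if the element is requested. Take $n$ singletons of cost $1$, and the set $U$ at cost $h=\lceil\sqrt n\rceil$. Let each element be requested independently with probability $p=n^{-3}$.

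If some element is assigned to $U$, then $P(\ALG\ge h)\ge p>n^2p^2\ge P(\OPT>1)$. If none is, then $P(\ALG=n)>0=P(\OPT>h)$. In both cases the dominance ratio is $\Omega(\sqrt n)$.

\section{Adaptive stochastic set cover problem}

To obtain the constant $1$ in front of $\ln n$, we use each algorithm of Section \ref{sec:budget} twice, with
$$K_1=1+1/\ell\qquad\text{and}\qquad K_2=4\lceil\sqrt\ell\,\rceil .$$
The first use brings the backup cost down to a polynomial in $\ell$. After that, the second use costs only $O(K_2\ln\ell)$.

\subsection{Approximation algorithm}

\begin{lemma}\label{lem:sandwich}
There is a computable $\alpha_1=\ln n+O(\ell/\ln\ell)$ with the following property. For every integer $t\ge1$ we can compute in polynomial time a rational $\hat\pi(t)$ with
$$P(\OPT\le t)\le\hat\pi(t)\le P(\OPT\le\alpha_1t).$$
\end{lemma}

\begin{proof}
Normalize as in Section \ref{sec:budget}. We construct the routines of Lemma \ref{lem:guess}, with success event $\OPT\le\alpha_1$.

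For $\mathsf{Low}_j$, run the greedy algorithm with $K_1$ from the empty family. By Lemma \ref{lem:greedy}, this costs at most $K_1\ln(2\ell n)+1=\ln n+O(\ln\ell)$ and gives an $O(\ell^2)$-good family. Continue from that family with $K_2$. This costs $O(\sqrt\ell\ln\ell)$ more and gives an $O(\ell/\ln\ell)$-good family $F$. By Lemma \ref{lem:convert}, with the required probability
$$\OPT\le c(F)+Y_F\le\ln n+O(\ell/\ln\ell).$$

For $\mathsf{High}_j$, apply Lemma \ref{lem:round} twice. With $K_1$ and $\delta=1/\ell$ we get a set $A_1$, and with $K_2$ and $\delta=1/2$ we get a set $A_2$. Except with probability $2^{-j-1}$, both
$$Y_{A_1}\le2000\ell^4\qquad\text{and}\qquad Y_{A_2}=O(\ell/\ln\ell)$$
hold. In that case we cover the requests in three parts.
\begin{itemize}
\item All of $A_1$ can be covered at cost $(1+\ln n)K_1/(1-1/\ell)=\ln n+O(1)$.
\item The requests outside $A_2$ can be covered at cost $Y_{A_2}$.
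\item The requested elements of $A_2\setminus A_1$ have total $\kappa$-value at most $2000\ell^4$, and a fractional cover of cost at most $2K_2$. So, whichever of them remain uncovered, some set $S$ contains at least a fraction $c_S/(2K_2)$ of the remaining value. Buy such sets until the remaining value is at most $1$, and then use cheapest sets. The cost is at most $2K_2\ln(2000\ell^4)+2=O(\sqrt\ell\ln\ell)$.
\end{itemize}
Again $\OPT\le\ln n+O(\ell/\ln\ell)$.

Let $\alpha_1$ be a rational upper bound of this form for both routines. Take $\hat\pi$ from Lemma \ref{lem:guess} and put $\hat\pi(t)=P(G_t)\hat\pi$, or $\hat\pi(t)=0$ if $P(G_t)=0$.
\end{proof}

\paragraph{Computing the budget}
Put $\hat\pi(0)=P(\OPT=0)=\prod_iP(\xi_i=\bot)$. If $\hat\pi(0)\ge1-\rho$, output $B=0$. Otherwise, since $\hat\pi(c(\cS))=1$, bisection finds an integer $t\ge1$ with
$$\hat\pi(t-1)<1-\rho\le\hat\pi(t).$$
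This does not require $\hat\pi$ to be monotone. Output $B=\alpha_1t$. The second inequality gives $P(\OPT>B)\le\rho$. The first gives $P(\OPT>t-1)>\rho$, so $\VaR_\rho(\OPT)\ge t$ because $\OPT$ is an integer. This proves the algorithmic part of Theorem \ref{thm:offline}.

\subsection{Hardness}\label{sec:hard}

If every element is requested with probability $1$ and $\rho<1$, then $\VaR_\rho(\OPT)$ is the optimum of an ordinary set cover instance. For every fixed $\epsilon>0$, this is NP-hard to approximate within $(1-\epsilon)\ln n$, on instances with polynomially many sets \cite{DS}. This completes the proof of Theorem \ref{thm:offline}.

The second term of the ratio also has a counterpart among the known lower bounds. The \emph{max-min} problem asks for the largest cover cost $B^*$ of a set $X$ of at most $h$ elements. Let each element be requested independently with probability $p=2^{-n-1}$, and let $\rho$ be the probability that more than $h$ elements are requested. Then $P(\OPT>B^*)\le\rho$. On the other hand, a maximizing $X$ is requested in full with probability at least $p^h>2^np^{h+1}\ge\rho$. Hence $\VaR_\rho(\OPT)=B^*$. The conditional $\Omega(\log m/\log\log m)$ hardness of the max-min problem \cite{FJMM} (see also \cite{GNR}) therefore carries over to the adaptive problem.

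\end{document}
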